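\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress,sort]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\ILG}[1]{\textup{ILG-}#1\textup{-WL}}
\newcommand{\OLG}[1]{\textup{OLG-}#1\textup{-WL}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\Cl}{\operatorname{Cl}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\numberwithin{equation}{section}

\title{On the Expressive Power of Edge Orientation\\
in Line-Graph Weisfeiler--Leman}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
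The \(k\)-dimensional Weisfeiler--Leman test (\(k\)-WL) on a line graph refines
tuples of root edges, each of which is an unordered pair.  Using oriented
edges instead adds one bit per coordinate and, for fixed \(k\), a constant
factor to the cost of a round.  We determine what this bit is worth.  For every
\(k\geq3\), on connected graphs other than \(K_3\) and \(K_{1,3}\), line-graph
\(j\)-WL subsumes \(k\)-WL on oriented edges if and only if \(j\geq2k\).
Encoding each oriented edge by two undirected edges is therefore optimal.  The
lower bound persists when the undirected test may also use vertices and
cliques of every size.  We further show that the oriented test is the weakest
homomorphism-counting test that subsumes line-graph \(k\)-WL.  Hence some
class of patterns has distinguishing power between line-graph \(k\)-WL and
line-graph \(j\)-WL exactly when \(j\geq2k\).  Ladders give a concrete
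instance: line-graph \(3\)-WL determines the sum of the homomorphism counts of
a prism and the M\"obius ladder of the same length, but from nine rungs on even
line-graph \(4\)-WL determines neither summand.
\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) that keep their hidden states on edges come in two
kinds.  Some assign one state to each undirected edge and operate on the line
graph \citep{cai2022linegraph}.  Others assign one state to each direction of
an edge, as in models for community detection \citep{chen2019supervised} and
molecular property prediction \citep{gasteiger2020}.  Architectures are
commonly compared through the Weisfeiler--Leman (WL) hierarchy, which describes
the graph pairs that message-passing and higher-order networks can separate
\citep{xu2019,morris2019,maron2019}.

The undirected kind has recently been placed in this hierarchy.  Yang
\citep{yang2026ilg} calls \(k\)-WL on the line graph \(L(G)\) Implicit
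Line-Graph WL (ILG-\(k\)-WL), and proves that ILG-\(3\)-WL is strictly stronger
than \(3\)-WL on connected roots other than \(K_3\) and \(K_{1,3}\).  Kunisky
and Sawczuk \citep{kunisky2026} prove, in our indexing, that for \(k\geq3\)
root \(2k\)-WL subsumes ILG-\(k\)-WL and root \((2k-1)\)-WL does not.  Iterating
the transformation eventually lets \(3\)-WL separate any non-isomorphic pair
\citep{yang2026depth}.

A second line of work describes a test by the patterns whose homomorphisms it
counts.  For \(k\)-WL these are the graphs of treewidth less than \(k\)
\citep{dvorak2010,dell2018}.  Similar descriptions exist for many GNNs
\citep{zhang2024} and for logics and refinements tied to hypertree width
\citep{scheidt2023,aivasiliotis2026}, though not for invertible-map
equivalence \citep{lichter2024}.  None of these results compares the two kinds
of edge state.

The comparison is suggested by the proof in \citep{yang2026ilg}.  That proof
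meets edges whose two ends look alike, and shows by a cancellation identity
that the choice of an end is irrelevant for recovering the \(3\)-WL coloring of
the root.  We ask whether it is irrelevant altogether: \emph{how many WL
dimensions does it cost to forget the order of an edge's endpoints?}  The cost
might be expected to be zero or constant.  An edge has only two orientations,
and \(k+1\) edges already cover more vertices than \(k\) oriented edges.
Nevertheless, the dimension must double.

\paragraph{Contributions.}
We define Oriented Line-Graph WL (OLG-\(k\)-WL) and prove, for every
\(k\geq3\), that ILG-\(j\)-WL subsumes it exactly when \(j\geq2k\)
(Theorem~\ref{thm:main}).  The witnesses resist \((2k-1)\)-WL on vertices,
edges, and all larger cliques together (Theorem~\ref{thm:witness}).

We then identify OLG-\(k\)-WL as the weakest homomorphism-counting test above
ILG-\(k\)-WL (Theorem~\ref{thm:closure} and Corollary~\ref{cor:sandwich}).  It
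follows that no class of root patterns characterizes ILG-\(k\)-WL, and that
none even lies between ILG-\(k\)-WL and ILG-\((2k-1)\)-WL.  Prisms and M\"obius
ladders exhibit the loss on explicit \(8\)-regular graphs with \(81\) vertices
(Theorem~\ref{thm:ladders}).

\section{Background and Conventions}
\label{sec:background}

Graphs are finite, simple, and undirected.  The line graph \(L(G)\) of a
\emph{root} \(G\) has the edges of \(G\) as vertices, and \(e,f\) are adjacent
when \(|e\cap f|=1\).

\begin{definition}[Whitney-general class \citep{yang2026ilg}]
The \emph{Whitney-general} graphs are the connected graphs other than \(K_3\)
and \(K_{1,3}\).  Two such graphs with isomorphic line graphs are isomorphic
\citep{whitney1932}.
\end{definition}

For tests \(\mathsf A,\mathsf B\), we write \(\mathsf A\preceq\mathsf B\), and
say that \(\mathsf B\) \emph{subsumes} \(\mathsf A\), if \(\mathsf B\) separates
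all pairs that \(\mathsf A\) does.  Let \(\hom(F,G)\) be the number of
homomorphisms from \(F\) to \(G\).  For a graph class \(\mathcal F\), the test
\(\Hom_{\mathcal F}\) separates \(G,H\) if \(\hom(F,G)\neq\hom(F,H)\) for some
\(F\in\mathcal F\).  The categorical product satisfies
\begin{equation}
 \hom(F,G\times K)=\hom(F,G)\hom(F,K).
 \label{eq:product}
\end{equation}
If \(G\) is connected with at least one edge and \(K\) is connected and
nonbipartite, then \(G\times K\) is connected \citep{weichsel1962}.

\paragraph{WL convention.}
As in \citep{yang2026ilg}, \(1\)-WL is color refinement, and for \(k\geq2\),
\(k\)-WL is the oblivious test on \(k\)-tuples.  Thus \(2\)-WL has the power of
\(1\)-WL, and \(3\)-WL that of folklore \(2\)-WL.  The test applies to any
finite \emph{structure}, by which we mean a set with finitely many binary
relations.  We write \(\mathfrak A\equiv_k\mathfrak B\) if \(k\)-WL does not
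separate \(\mathfrak A\) and \(\mathfrak B\).

A position of the \emph{bijective \(k\)-pebble game} is a list of at most \(k\)
pairs in \(\mathfrak A\times\mathfrak B\), initially empty.  In each round,
Spoiler deletes pairs so that at most \(k-1\) remain, Duplicator names a
bijection \(\theta:\mathfrak A\to\mathfrak B\), and Spoiler adds a pair
\((a,\theta(a))\).  Duplicator loses if she has no bijection or if the position
is not a partial isomorphism.  We use WL through the following standard
equivalences; see \citep{cfi1992,hella1996,grohe2021} for (ii) and
\citep{dvorak2010,dell2018,dawar2021} for (iii).

\begin{fact}
\label{fact:wl}
For \(k\geq2\), the following are equivalent:
\textup{(i)} \(\mathfrak A\equiv_k\mathfrak B\);
\textup{(ii)} Duplicator can play the bijective \(k\)-pebble game forever;
\textup{(iii)} \(\hom(\Sigma,\mathfrak A)=\hom(\Sigma,\mathfrak B)\) for every
structure \(\Sigma\) whose Gaifman graph has treewidth less than \(k\).
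\end{fact}

A position is \emph{winning} if Duplicator can play forever from it.  Deleting
pairs keeps a position winning.  A winning position with fewer than \(k\) pairs
admits a bijection all of whose extensions are winning.  In particular, any
prescribed element of either structure can then be added with some partner.

\section{Oriented Line-Graph WL}

\begin{definition}[OLG-\(k\)-WL]
A \emph{dart} of \(G\) is an ordered pair \(d=(d_0,d_1)\) of adjacent vertices,
called its tail and head.  The structure \(D(G)\) consists of all darts with
the four relations
\[
 R_{st}=\{(d,g):d_s=g_t\},\qquad s,t\in\{0,1\}.
\]
For \(k\geq2\), OLG-\(k\)-WL on \(G\) is \(k\)-WL on \(D(G)\).
\end{definition}

Both directions of every edge are present, so no orientation is chosen.  A list
of dart pairs \((d,d')\) is a partial isomorphism exactly when the assignments
\(d_s\mapsto d'_s\) form a well-defined injective map, the \emph{endpoint map}.

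The relation \(R_{10}\) alone gives the line digraph \citep{harary1960} of the
symmetric digraph of \(G\).  It defines the other relations with three
variables: \(R_{01}\) is its converse, and \(R_{11}\) and \(R_{00}\) say that
two darts have a common out-neighbor and a common in-neighbor, respectively.
For \(k\geq3\), OLG-\(k\)-WL thus has the power of \(k\)-WL on the line digraph.
With \(m=|E(G)|\), its folklore form uses \((2m)^{k-1}\) states and \((2m)^k\)
replacement entries per round, against \(m^{k-1}\) and \(m^k\) for
ILG-\(k\)-WL.

\begin{proposition}[Orientation loses nothing]
\label{prop:easy}
For every \(k\geq2\), \(\ILG{k}\preceq\OLG{k}\) on all graphs.
\end{proposition}

\begin{proof}
Duplicator keeps a winning dart position lying over the edge position.  Her
next dart bijection projects to a \(2\)-regular bipartite multigraph between
\(E(G)\) and \(E(H)\).  She plays a perfect matching of this multigraph and
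records the dart pair behind the edge pair that Spoiler selects.  The endpoint
map preserves the sizes of edge intersections.
\end{proof}

\section{Expressivity Analysis}

We first determine the dimension at which the line graph recovers the oriented
test.  We then derive the consequences for homomorphism counts and give a
concrete family of patterns that is lost.

\subsection{The Cost of Forgetting Orientation}

\begin{proposition}[Simulation in dimension \(2k\)]
\label{prop:upper}
For \(k\geq3\) and Whitney-general graphs \(G,H\),
\[
 L(G)\equiv_{2k}L(H)\;\Longrightarrow\;D(G)\equiv_kD(H).
\]
\end{proposition}

\begin{proof}[Proof sketch]
A dart is stored as its edge together with an adjacent edge, which marks one
end.  Equalities between ends can be read off because four pebbles tell a star
from a triangle.  Appendix~\ref{app:upper} has the details.
\end{proof}

The matching lower bound holds against a stronger test.  Let \(\Cl(G)\) be the
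structure whose elements are the nonempty cliques of \(G\), with a relation
\(|P\cap Q|=s\) for each size \(s\) and a relation stating that \(P\cup Q\) is a
clique.  A winning strategy on these structures preserves \(|P|=|P\cap P|\), so
it restricts to the cliques of any chosen sizes.  Equivalence of clique
structures therefore implies equivalence, in the same dimension, of the roots,
their line graphs, their incidence graphs, and the clique line graphs of
\citep{kunisky2026}.

\begin{theorem}[Orientation witnesses]
\label{thm:witness}
For every \(k\geq3\), there are Whitney-general graphs \(G,H\), of order
polynomial in \(k\), such that
\[
 D(G)\not\equiv_kD(H)
 \qquad\text{and}\qquad
 \Cl(G)\equiv_{2k-1}\Cl(H).
\]
\end{theorem}

\begin{proof}[Proof idea]
We start from the parity construction of Cai, F\"urer, and Immerman
\citep{cfi1992}, in which Duplicator must keep a parity defect away from the
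pebbles.  The added ingredient is to store a parity bit as the cyclic order of
a triangle.  One dart of the triangle fixes this order.  One vertex or edge does
not, because some reflection preserves it.  Appendix~\ref{app:witness} carries
this out in four stages.
\begin{enumerate}
\item \emph{Base graph (\S\ref{app:base}).}  The base consists of \(2k\)
disjoint paths, any two of them joined by an edge.  Cutting every path once
splits it into three regions, each meeting at most \(2k-2\) paths.

\item \emph{Probes (\S\ref{app:graphs}).}  For a base vertex \(v\) and a base
edge \(y\), a gadget places over each parity state of \(v\) a triangle whose
cyclic order is the bit of \(y\).

\item \emph{Unordered pebbles (\S\ref{app:duplicator}).}  Any \(t\) pebbled
cliques block at most \(t\) base vertices.  With \(2k-1\) pebbles, some path
remains free to hold the defect.

\item \emph{Oriented pebbles (\S\ref{app:reading}--\ref{app:sweep}).}  One dart
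in a gadget controls both \(v\) and \(y\), and so serves two paths.  Then
\(k-1\) darts and one spare sweep each region, and the three regional parities
contradict each other.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[Exact cost of orientation]
\label{thm:main}
Let \(k\geq3\).  On the Whitney-general class,
\[
 \OLG{k}\preceq\ILG{j}\quad\Longleftrightarrow\quad j\geq2k.
\]
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:upper} and Theorem~\ref{thm:witness} with the
monotonicity of WL in the dimension.
\end{proof}

\subsection{Homomorphism Counts}

Let \(\Sigma\) be a structure with four binary relations \(R_{st}\).  Its
\emph{realization} \(F_\Sigma\) is obtained by taking one edge \(x_0x_1\) for
each \(x\in\Sigma\), identifying \(x_s\) with \(y_t\) whenever
\((x,y)\in R_{st}\), and merging parallel edges.  Let \(\mathcal D_k\) be the
class of loopless realizations of structures of treewidth less than \(k\).

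\begin{theorem}[Products recover orientation]
\label{thm:closure}
For \(k\geq2\) and all graphs \(G,H\), the following are equivalent:
\begin{enumerate}
\item[\textup{(a)}] \(D(G)\equiv_kD(H)\);
\item[\textup{(b)}] \(\hom(F,G)=\hom(F,H)\) for every \(F\in\mathcal D_k\);
\item[\textup{(c)}] \(L(G\times K)\equiv_kL(H\times K)\) for every connected
nonbipartite graph \(K\).
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea]
The line graph determines the sum of the counts of \(F_\Sigma\) over all ways of
choosing which ends are glued.  This expansion is closely related to those of
\citep{kunisky2026}, and has only positive coefficients.  Taking products
separates its terms, by an argument from
\citep{curticapean2017,seppelt2024}.  See Appendix~\ref{app:closure}.
\end{proof}

\begin{corollary}[Homomorphism tests between two line-graph levels]
\label{cor:sandwich}
Let \(k\geq3\).  On the Whitney-general class:
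\begin{enumerate}
\item[\textup{(i)}] \(\ILG{k}\preceq\Hom_{\mathcal F}\) if and only if
\(\OLG{k}\preceq\Hom_{\mathcal F}\);
\item[\textup{(ii)}] a graph class \(\mathcal F\) with
\(\ILG{k}\preceq\Hom_{\mathcal F}\preceq\ILG{j}\) exists if and only if
\(j\geq2k\).
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that \(\ILG{k}\preceq\Hom_{\mathcal F}\) and that \(\Hom_{\mathcal F}\)
does not separate the Whitney-general graphs \(G,H\).  They then have equally
many edges, and if they have none, both are \(K_1\).  Otherwise, for connected
nonbipartite \(K\), the graphs \(G\times K\) and \(H\times K\) are connected with
at least six vertices, hence Whitney-general.  By \eqref{eq:product},
\(\Hom_{\mathcal F}\) does not separate them.  This gives condition (c) of
Theorem~\ref{thm:closure}, and hence (a).  The converse in (i) is
Proposition~\ref{prop:easy}.

By (i), a class as in (ii) gives \(\OLG{k}\preceq\ILG{j}\), so \(j\geq2k\) by
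Theorem~\ref{thm:main}.  If \(j\geq2k\), take \(\mathcal F=\mathcal D_k\).
\end{proof}

\begin{remark}[Comparison with root WL]
Root \((2k-1)\)-WL is a homomorphism-counting test and fails on the witnesses of
Theorem~\ref{thm:witness}.  Corollary~\ref{cor:sandwich}\textup{(i)} therefore
recovers the lower bound of \citep{kunisky2026} for line graphs.  Our witnesses
must also defeat ILG-\((2k-1)\)-WL, which by that same bound separates pairs
that root \((4k-3)\)-WL misses.
\end{remark}

\subsection{Prisms and M\"obius Ladders}

For \(q\geq3\), take two paths \(u_0\cdots u_q\) and \(v_0\cdots v_q\), whose
edges are the \emph{rails}, and add the \emph{rungs} \(u_jv_j\).  Identifying
\((u_q,v_q)\) with \((u_0,v_0)\) gives the prism, or circular ladder, \(\CL_q\).
Identifying it with \((v_0,u_0)\) gives the M\"obius ladder \(\ML_q\).

\begin{theorem}[A countable sum with uncountable terms]
\label{thm:ladders}
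Let \(q\geq3\).
\begin{enumerate}
\item[\textup{(i)}] OLG-\(3\)-WL determines both \(\hom(\CL_q,G)\) and
\(\hom(\ML_q,G)\).
\item[\textup{(ii)}] On the Whitney-general class, ILG-\(3\)-WL determines their
sum.
\item[\textup{(iii)}] If \(q\geq9\), there are connected \(8\)-regular graphs
\(M^+,M^-\) on \(9q\) vertices with \(L(M^+)\equiv_4L(M^-)\) and
\[
 \hom(\CL_q,M^+)-\hom(\CL_q,M^-)
 =\hom(\ML_q,M^-)-\hom(\ML_q,M^+)=4q\cdot3^q.
\]
The same equalities hold for injective homomorphisms.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea]
An edge pebble can follow a rung around a closed ladder, but it does not record
whether the rung returns reversed.  In \(M^+\) it returns unchanged, and in
\(M^-\) it returns reversed.  Appendix~\ref{app:ladders} defines the graphs and
proves all three parts.
\end{proof}

By contrast, ILG-\(4\)-WL counts copies of \(K_8\), by the four-clique argument
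of \citep{yang2026ilg}: four disjoint edges span a \(K_8\) exactly when every two
of them have four common line neighbors.  Thus the test counts \(K_8\) but not
the planar cubic graph \(\CL_9\).

\section{Discussion and Conclusion}

For \(k\geq3\), forgetting the order of endpoints costs exactly a factor of two
in WL dimension.  At \(k=3\), the oriented test uses \(4m^2\) states and
\(8m^3\) replacement entries per round.  The first line-graph level that
subsumes it uses \(m^5\) states and \(m^6\) entries.  Since ILG-\(j\)-GNNs are
bounded by ILG-\(j\)-WL \citep{yang2026ilg}, no such network with \(j\leq5\) and
constant edge features separates our \(k=3\) witnesses, whatever its width or
depth.  Orientation also restores a description by homomorphism counts, which
the undirected test lacks.

These are worst-case statements about separation, and they do not predict
accuracy on learning tasks.  The witnesses of Theorem~\ref{thm:witness} have
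degrees that grow with \(k\), and we have not determined the threshold on
graphs of fixed maximum degree.  It also remains to describe the individual
patterns that ILG-\(k\)-WL counts.  By Corollary~\ref{cor:sandwich}, their
counts together separate strictly fewer pairs than the test itself.

\clearpage
\appendix

\section{Proof of the Orientation-Witness Theorem}
\label{app:witness}

This appendix proves Theorem~\ref{thm:witness} for a fixed \(k\geq3\).  The
vertices \(s_v(x)\) and \(w_y(t)\) below form the usual parity construction
\citep{cfi1992}, and Duplicator moves the defect as in its cops-and-robber
analysis \citep{dawar2007}.

\paragraph{Proof outline.}
We define the base graph, the witnesses, and a family of isomorphisms that move
the defect.  These isomorphisms give Duplicator's strategy on cliques.  For the
dart game, we show that pebbles in a winning position read consistent bits on
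base edges, and then derive an inconsistent system of equations for those bits.

\subsection{The base graph}
\label{app:base}

Fix a linear order on \(I=\{1,\ldots,k\}\times\{0,1\}\).  For \(i=(\ell,s)\),
put \(\bar\imath=(\ell,1-s)\) and call \(\{i,\bar\imath\}\) a \emph{couple}.
For \(\rho\in\{1,2,3\}\), let
\[
 I_\rho=\{(\ell,s)\in I:\min(\ell,3)\neq\rho\}.
\]
Each \(I_\rho\) is a union of at least two and at most \(k-1\) couples.  Every
index lies in exactly two of the three sets, so any two indices lie in a common
one.

The base graph \(B\) has vertex set \(V_1\sqcup V_2\sqcup V_3\), where
\(V_\rho=\{v^\rho_{ij}:i,j\in I_\rho,\ i\neq j\}\).  It has three kinds of edges.
\begin{itemize}
\item For \(i\in I_\rho\), the vertices \(v^\rho_{ij}\), in increasing order of
\(j\), form a path called an \emph{arm} of \(i\).
\item The \emph{middle edge} \(y_i\) joins the last vertices of the two arms of
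\(i\).
\item A \emph{cross edge} joins \(v^\rho_{ij}\) to \(v^\rho_{ji}\).
\end{itemize}
The two arms of \(i\) and the edge \(y_i\) form a path, the \emph{track}
\(T_i\).  The \(2k\) tracks partition \(V(B)\), and any two are joined by a
cross edge.  Every degree in \(B\) is two or three.  Write \(E(v)\) for the set
of base edges at \(v\), and \(\delta(S)\) for the set of base edges with exactly
one end in \(S\).  Then
\begin{equation}
 \delta(V_\rho)=\{y_i:i\in I_\rho\}.
 \label{eq:cut}
\end{equation}

\subsection{The witness graphs}
\label{app:graphs}

A \emph{probe} is a pair \(p=(v,y)\) with \(v\in V(B)\) and
\(y\in E(B)\setminus E(v)\).  For distinct \(a,b\in\Z_3\), let \(o(a,b)\in\F_2\)
be \(0\) if \(b=a+1\) and \(1\) otherwise.  A permutation \(\pi\) of \(\Z_3\)
with parity \(\operatorname{par}(\pi)\in\F_2\) satisfies
\begin{equation}
 o(\pi a,\pi b)=o(a,b)+\operatorname{par}(\pi).
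 \label{eq:parity}
\end{equation}

Let \(c\in\F_2^{V(B)}\).  A \emph{state} of \(v\) is a vector
\(x\in\F_2^{E(v)}\) with \(\sum_yx_y=c(v)\).  The graph \(X_c\) has a vertex
\(s_v(x)\) for every state \(x\) of every base vertex \(v\), and vertices
\(w_y(0),w_y(1)\) for every base edge \(y\).  They are joined by the edges
\[
 s_v(x)\sim w_y(x_y)\qquad(y\in E(v)).
\]
For every probe \(p=(v,y)\), it also has vertices \(\alpha_p(x,a)\),
\(\beta_p(a)\), and \(\gamma_p(a,b)\), where \(x\) is a state of \(v\) and
\(a\neq b\) lie in \(\Z_3\).  Their edges are
\begin{equation}
\begin{aligned}
 s_v(x)&\sim\alpha_p(x,a), &\qquad \alpha_p(x,a)&\sim\alpha_p(x,b),\\
 \alpha_p(x,a)&\sim\beta_p(a), & \beta_p(a)&\sim\beta_p(b),\\
 \beta_p(a)&\sim\gamma_p(a,b), & \gamma_p(a,b)&\sim\gamma_p(b,a),\\
 \gamma_p(a,b)&\sim w_y(o(a,b)).
\end{aligned}
\label{eq:edges}
\end{equation}
Vertices with the same letter and subscript form a \emph{main fiber}.  All
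vertices of a main fiber have the same degree, independent of \(c\), because
\(B\) has minimum degree two.  Finally, attach numbered leaves, equally many to
each vertex of a main fiber, so that distinct main fibers have distinct degrees,
all at least two.  Choose these numbers independently of \(c\).  Leaves with the
same number over the same main fiber form a further fiber.

There are \(O(k^4)\) main fibers of bounded size, so \(X_c\) can be taken to have
order polynomial in \(k\).  For \(p=(v,y)\), the edges \eqref{eq:edges} connect
the fibers \(s_v,\alpha_p,\beta_p,\gamma_p,w_y\) into one component.  Every base
vertex and base edge occurs in a probe, and \(B\) is connected, so \(X_c\) is
connected and hence Whitney-general.  Fix \(r_0\in V(B)\), write \(\one_r\) for
the indicator vector of a base vertex \(r\), and set
\[
 G=X_0,\qquad H=X_{\one_{r_0}}.
\]

\begin{lemma}[Shifts]
\label{lem:shift}
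Let \(z\in\F_2^{E(B)}\) and put \((\partial z)(v)=\sum_{y\in E(v)}z_y\).  For
every probe \(p=(v,y)\), let \(\pi_p\) be any permutation of \(\Z_3\) of parity
\(z_y\).  Then
\begin{gather*}
 w_y(t)\mapsto w_y(t+z_y),\qquad
 s_v(x)\mapsto s_v(x+z|_{E(v)}),\qquad
 \alpha_p(x,a)\mapsto\alpha_p(x+z|_{E(v)},\pi_pa),\\
 \beta_p(a)\mapsto\beta_p(\pi_pa),\qquad
 \gamma_p(a,b)\mapsto\gamma_p(\pi_pa,\pi_pb),
\end{gather*}
with leaves following their parents, is a fiber-preserving isomorphism
\(X_c\to X_{c+\partial z}\).  We call it a \emph{\(z\)-shift}.
\end{lemma}

\begin{proof}
The map is bijective on each fiber and preserves each kind of edge, as does its
inverse.  For the last kind in \eqref{eq:edges}, use \eqref{eq:parity}.
\end{proof}

\subsection{Duplicator's strategy on cliques}
\label{app:duplicator}

Say that \(s_v(x)\), \(\alpha_{(v,y)}(x,a)\), and their leaves \emph{carry} the
base vertex \(v\).  Say that \(w_y(t)\), \(\beta_{(v,y)}(a)\),
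\(\gamma_{(v,y)}(a,b)\), and their leaves carry the base edge \(y\).  Adjacent
vertices never carry two different base vertices or two different base edges.
Fix an end \(\operatorname{end}(y)\) of each base edge.  The \emph{anchor} of a
nonempty clique is \(v\) if one of its members carries \(v\).  Otherwise all its
members carry one base edge \(y\), and its anchor is \(\operatorname{end}(y)\).

The graphs \(G\) and \(X_{\one_r}\) induce the same subgraph on the vertices
that do not carry \(r\).  In particular, they have the same cliques with anchor
different from \(r\).

A clique \emph{uses} the probe \(p\) if it contains an \(\alpha_p\)-vertex or a
leaf of one.  It uses at most one probe, and if it uses \((v,y)\), its anchor is
\(v\).  For a list \(\mathbf Q\) of cliques, the \emph{blocked set}
\(C(\mathbf Q)\subseteq V(B)\) consists of their anchors, together with
\(\operatorname{end}(y)\) for each probe \((v,y)\) used by at least two entries.
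The entries using such a probe jointly contribute at most two vertices, and
every other entry contributes at most one.  Therefore
\begin{equation}
 |C(\mathbf Q)|\leq|\mathbf Q|.
 \label{eq:blocked}
\end{equation}
Deleting entries cannot enlarge the blocked set.  It depends only on the
\emph{types} of the entries, where the type of a clique is the multiset of the
fibers of its members.

\begin{lemma}[Shifts that preserve the pebbled cliques]
\label{lem:fix}
If \(z\) vanishes on every base edge with an end in \(C(\mathbf Q)\), then some
\(z\)-shift maps each entry of \(\mathbf Q\) onto itself.
\end{lemma}

\begin{proof}
Let \(p=(v,y)\).  If \(z_y=0\), let \(\pi_p\) be the identity.  If \(z_y=1\), then
\(\operatorname{end}(y)\notin C(\mathbf Q)\), so at most one entry uses \(p\).
Let \(A_p\) be the set of \(a\in\Z_3\) for which this entry contains a vertex
\(\alpha_p(x,a)\) or a leaf of one, with \(A_p=\varnothing\) if there is no such
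entry.  Every subset of \(\Z_3\) is preserved by some transposition.  Let
\(\pi_p\) be a transposition preserving \(A_p\).

Consider an entry \(Q\).  If all its members carry \(y\), then \(z_y=0\), and
\(Q\) is fixed pointwise.  Otherwise some member carries \(v\), and \(z\) vanishes
on \(E(v)\).  If \(Q\) uses no probe, its members are among a vertex \(s_v(x)\),
its leaves, and the vertices \(w_y(x_y)\) with \(y\in E(v)\).  All of these are
fixed.  If \(Q\) uses \(p\), then by \eqref{eq:edges} it is a subset of
\[
 \{s_v(x),\alpha_p(x,0),\alpha_p(x,1),\alpha_p(x,2)\},
\]
or the edge \(\{\alpha_p(x,a),\beta_p(a)\}\), or a leaf of some
\(\alpha_p(x,a)\) with or without its parent.  In each case the shift leaves
\(x\) unchanged, and \(\pi_p\) preserves the set of \(\Z_3\)-coordinates that
occur in \(Q\).
\end{proof}

\begin{lemma}[Equivalence on cliques]
\label{lem:duplicator}
\(\Cl(G)\equiv_{2k-1}\Cl(H)\).
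\end{lemma}

\begin{proof}
For a position \((Q_i,Q_i')_i\), write \(\mathbf Q=(Q_i)_i\).  Duplicator
maintains a base vertex \(r\), on a track disjoint from \(C(\mathbf Q)\), and a
fiber-preserving isomorphism \(\varphi:X_{\one_r}\to H\) with
\(\varphi(Q_i)=Q_i'\) for all \(i\).  No member of a pebbled clique carries
\(r\).  Thus \(\varphi\) restricts to an isomorphism from \(G[\bigcup_iQ_i]\) to
\(H[\bigcup_iQ_i']\), and the position is a partial isomorphism of clique
structures.  Initially \(r=r_0\) and \(\varphi\) is the identity.

The invariant survives deletions, so suppose that \(|\mathbf Q|\leq2k-2\).
Duplicator defines her bijection separately on each type \(\tau\) that occurs in
\(G\) or \(H\).  By \eqref{eq:blocked}, appending a clique of type \(\tau\) to
\(\mathbf Q\) gives a blocked set of size at most \(2k-1\).  Choose a vertex
\(r_\tau\) on one of the \(2k\) tracks that misses this set.

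The tracks of \(r\) and \(r_\tau\) are equal or joined by a cross edge.  Hence
there is a path from \(r_\tau\) to \(r\) that avoids \(C(\mathbf Q)\).  The
indicator \(z\) of its edge set has \(\partial z=\one_{r_\tau}+\one_r\).
Lemmas~\ref{lem:shift} and~\ref{lem:fix} give a shift
\(\psi_\tau:X_{\one_{r_\tau}}\to X_{\one_r}\) that preserves every \(Q_i\).

The anchor of type \(\tau\) is not \(r_\tau\), so \(G\) and
\(X_{\one_{r_\tau}}\) have the same cliques of this type.  The isomorphism
\(\varphi\psi_\tau\) maps them bijectively to the cliques of type \(\tau\) in
\(H\).  Duplicator plays the union of these bijections.  If Spoiler selects a
clique of type \(\tau\), the invariant holds with \(r_\tau\) and
\(\varphi\psi_\tau\).
\end{proof}

\subsection{Reading parities with darts}
\label{app:reading}

From now on, assume for a contradiction that the empty position of the
\(k\)-pebble game on \(D(G),D(H)\) is winning.  Put \(c=\one_{r_0}\) and
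\(c(S)=\sum_{v\in S}c(v)\).

The endpoint map \(u\mapsto u'\) of a winning position preserves degrees.
Indeed, keep only one pair that covers \(u\).  Duplicator's next bijection must
send the darts with tail \(u\) onto those with tail \(u'\).  The endpoint map
therefore preserves main fibers.  It also sends adjacent vertices \(u,v\) to
adjacent vertices: keep at most two pairs that cover them, and use a third pebble
on the dart \((u,v)\).

For a probe \(p=(v,y)\), a \emph{\(p\)-pair} is a pair of darts
\[
 \bigl(\alpha_p(x,a),\alpha_p(x,b)\bigr)\in D(G),\qquad
 \bigl(\alpha_p(x',a'),\alpha_p(x',b')\bigr)\in D(H).
\]
Every dart inside the fiber \(\alpha_p\) has this form.  Thus a \(p\)-pair can be
added to any winning position with fewer than \(k\) pairs so that it remains
winning.  We say that \(p\) \emph{reads} the base edges in \(E(v)\cup\{y\}\).
The pair reads the \emph{value} \(x_e+x'_e\) on \(e\in E(v)\), and the value
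\(o(a,b)+o(a',b')\) on \(y\).

\begin{lemma}[Consistency]
\label{lem:consistent}
If two pairs of a winning position read the same base edge, they read the same
value on it.
\end{lemma}

\begin{proof}
Delete all other pairs, and call the common base edge \(e\).  Since \(k\geq3\),
we may \emph{move} either pair to a new dart of \(G\) while keeping the other:
add the new dart with a partner that keeps the position winning, and then delete
the old pair.  While the old and new pairs are both present, fibers and adjacency
are preserved.

Consider a \(p\)-pair as displayed above.  If \(e\in E(v)\), move it to a dart
with tail \(s_v(x)\), and then to one with tail \(w_e(x_e)\).  The partners must
have tails \(s_v(x')\) and \(w_e(x'_e)\), respectively.

If \(e=y\), first move it to \((\beta_p(a),\beta_p(b))\), whose partner must be
\((\beta_p(a'),\beta_p(b'))\).  Next move it to
\((\gamma_p(a,b),\gamma_p(b,a))\).  The partner has tail \(\gamma_p(a',\cdot)\)
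and head \(\gamma_p(b',\cdot)\).  These are adjacent, so the tail is
\(\gamma_p(a',b')\).  Finally, move it to a dart with tail \(w_e(o(a,b))\), whose
partner must have tail \(w_e(o(a',b'))\).

In both cases the endpoint map now sends some \(w_e(t)\) to \(w_e(t+\zeta)\),
where \(\zeta\) is the value originally read.  Do the same with the second pair.
An injective partial map on \(\F_2\) is the restriction of a single translation,
so the two values agree.
\end{proof}

We can therefore write \(\zeta_e\) for the value read on \(e\) in a given winning
position.  If the position contains a \((v,y)\)-pair, the definition of states
gives
\begin{equation}
 \sum_{e\in E(v)}\zeta_e=c(v).
 \label{eq:vertex}
\end{equation}
A set \(\Pi\) of probes \emph{certifies} \(S\subseteq V(B)\) if its members read
all of \(\delta(S)\), and every winning position that contains a \(p\)-pair for
each \(p\in\Pi\) satisfies
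\begin{equation}
 \sum_{e\in\delta(S)}\zeta_e=c(S).
 \label{eq:certify}
\end{equation}

\begin{lemma}[Extending a certificate]
\label{lem:extend}
Suppose that \(\Pi\) certifies \(S\) and that \(|\Pi\cup\Pi'|\leq k\).  Let
\(U\subseteq V(B)\setminus S\) consist of first components of probes in
\(\Pi\cup\Pi'\).  If the members of \(\Pi'\) read all of \(\delta(S\cup U)\),
then \(\Pi'\) certifies \(S\cup U\).
\end{lemma}

\begin{proof}
Take a winning position with a pair for each probe of \(\Pi'\).  Keep one pair
per probe of \(\Pi'\), and extend to a winning position by adding one for each
probe of \(\Pi\setminus\Pi'\).  The values on \(\delta(S\cup U)\) are unchanged.
Add \eqref{eq:certify} for \(S\) to \eqref{eq:vertex} for all \(v\in U\).  The
base edges that occur an odd number of times are exactly those of
\(\delta(S\cup U)\).
\end{proof}

\subsection{Sweeping a region}
\label{app:sweep}

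For \(1\leq\ell\leq k\), fix an end \(v_\ell\) of \(y_{(\ell,0)}\) and put
\(p_\ell=(v_\ell,y_{(\ell,1)})\).  This probe reads both middle edges of the
\(\ell\)-th couple.

\begin{lemma}[Regional parity]
\label{lem:sweep}
For each \(\rho\), the set \(\{p_\ell:(\ell,0)\in I_\rho\}\) certifies
\(V_\rho\).
\end{lemma}

\begin{proof}
Process the cross edges \(v^\rho_{ij}v^\rho_{ji}\), \(i<j\), in lexicographic
order of \((i,j)\), and let \(S\) be the set of ends of the processed edges.  On
each arm in \(V_\rho\), vertices enter \(S\) in their order along the arm.

For \(i\in I_\rho\), take the last processed vertex of its arm in \(V_\rho\), or
the first vertex of the arm if none is processed.  The \emph{current edge}
\(t_i\) joins this vertex to its successor on the arm, and is \(y_i\) if there is
no successor.  Then \(\delta(S)\subseteq\{t_i:i\in I_\rho\}\).

A \emph{frontier} consists of one probe for each couple in \(I_\rho\), of the
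form \((v,t_{\bar\imath})\), where \(i\) is either member of the couple and \(v\)
is either end of \(t_i\).  These are probes because distinct tracks are disjoint.
A frontier has at most \(k-1\) members and reads all current edges.  Any two
frontiers at the same stage are linked by replacing one probe at a time.  By
Lemma~\ref{lem:extend} with \(U=\varnothing\), if one frontier certifies \(S\),
then all do.

We show by induction that the frontiers certify \(S\).  This is trivial for
\(S=\varnothing\).  Let the next cross edge have ends \(u=v^\rho_{ij}\) and
\(v=v^\rho_{ji}\), and let primes denote current edges after the step.  Only
\(t_i\) and \(t_j\) can change.  The vertex \(u\) is an end of both \(t_i\) and
\(t_i'\), and \(v\) is an end of both \(t_j\) and \(t_j'\).
\begin{itemize}
\item If \(j\neq\bar\imath\), choose a frontier \(\Pi\) containing
\((u,t_{\bar\imath})\) and \((v,t_{\bar\jmath})\).  It is still a frontier after
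the step, and we put \(\Pi'=\Pi\).
\item If \(j=\bar\imath\), choose a frontier \(\Pi\) containing \((u,t_j)\).
Replacing this probe by \((v,t_i')\) gives a frontier \(\Pi'\) after the step.
\end{itemize}
In both cases \(|\Pi\cup\Pi'|\leq k\), and Lemma~\ref{lem:extend} applies with
\(U=\{u,v\}\).  At the end, \(S=V_\rho\) and \(t_i=y_i\) for all \(i\in I_\rho\),
so the set in the statement is a frontier.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:witness}]
Lemma~\ref{lem:duplicator} gives the equivalence on cliques.  If
\(D(G)\equiv_kD(H)\), there is a winning position with a \(p_\ell\)-pair for each
\(\ell=1,\ldots,k\).  By Lemma~\ref{lem:sweep} and \eqref{eq:cut}, it satisfies
\[
 \sum_{i\in I_\rho}\zeta_{y_i}=c(V_\rho)\qquad(\rho=1,2,3).
\]
Every index lies in exactly two of the sets \(I_\rho\), so the left sides sum to
\(0\).  The right sides sum to \(c(V(B))=1\), a contradiction.
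\end{proof}

\section{Proofs of the Simulation and Product Results}

\subsection{Simulation in dimension \(2k\)}
\label{app:upper}

We prove Proposition~\ref{prop:upper}.  The two roots have equally many edges.
If one of them has at most four vertices, this number is at most \(6\leq2k\).
Pebbling all edges then gives \(L(G)\cong L(H)\), and Whitney's theorem gives
\(G\cong H\).  So assume that both roots have at least five vertices.

\paragraph{Common endpoints are preserved.}
In a winning position of the \(2k\)-pebble game on the line graphs, three pebbled
edges have a common vertex if and only if their partners do.  This is immediate
unless the three edges are distinct and pairwise adjacent, in which case they
form a triangle or a star.  We use the odd-triangle criterion of
\citep{vanrooij1965}.  Every edge outside a triangle is adjacent to zero or two
of its edges.  For a star, connectedness supplies an edge with exactly one end
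among its four vertices, and this edge is adjacent to one or three of the star's
edges.  Keeping the three pairs and pebbling such an edge shows that a star
cannot be matched with a triangle.

\paragraph{The strategy.}
Duplicator stores each pebbled dart pair \((d,d')\) as two pairs \((e,e')\) and
\((f,f')\) of a winning edge position.  Here \(e,e'\) underlie \(d,d'\), the edge
\(f\) is adjacent to \(e\), and the correspondence \(d_s\mapsto d'_s\) sends the
vertex of \(e\cap f\) to that of \(e'\cap f'\).

When at most \(k-1\) dart pairs remain, two edge pebbles are free.  Take a
bijection \(e\mapsto e'\) all of whose extensions are winning.  For each \(e\),
choose an adjacent edge \(f\), and then \(f'\) such that adding both \((e,e')\)
and \((f,f')\) is winning.  Match the end of \(e\) in \(f\) with the end of \(e'\)
in \(f'\), and match the other two ends.  This pairs the two darts of \(e\) with
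those of \(e'\).  Over all \(e\), it defines a dart bijection that maintains the
invariant.

\paragraph{The position is a partial isomorphism.}
For stored edges \(e=uv\) and \(f\) with \(u\in f\), and any pebbled edge \(g\),
we have \(u\in g\) exactly when \(e,f,g\) have a common vertex.  Moreover,
\(\one[v\in g]=|e\cap g|-\one[u\in g]\).  Thus \(x\in g\) if and only if
\(x'\in g'\), whenever \(x,x'\) are corresponding ends of a pebbled dart pair.
Finally, \(x=u\) exactly when \(x\in e\cap f\), and \(x=v\) exactly when
\(x\in e\setminus f\).  All equalities and inequalities between ends are
therefore preserved.\qed

\subsection{Products recover orientation}
\label{app:closure}

We prove Theorem~\ref{thm:closure}.  By construction,
\(\hom(\Sigma,D(X))=\hom(F_\Sigma,X)\) for every graph \(X\), and both sides
vanish if \(F_\Sigma\) has a loop.  Fact~\ref{fact:wl} therefore shows that (a)
and (b) are equivalent.  If (b) holds for \(G,H\), it holds for
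\(G\times K,H\times K\) by \eqref{eq:product}.  Then (a) holds for the products,
and Proposition~\ref{prop:easy} gives (c).  It remains to derive (b) from (c).

\paragraph{Summing over the choices of ends.}
Fix \(\Sigma\) of treewidth less than \(k\) with loopless realization.  List its
related pairs as \((x_i,y_i)\), \(1\leq i\leq N\), with one entry for each
relation containing the pair.  For \(\sigma\in(\{0,1\}^2)^N\), let
\(\Sigma^\sigma\) be the structure on the same elements that places
\((x_i,y_i)\) in \(R_{\sigma_i}\) for each \(i\).  One of these structures is
\(\Sigma\).  If darts \(d,g\) lie over edges \(e,f\), exactly \(|e\cap f|\) pairs
\((s,t)\) satisfy \(d_s=g_t\).  Hence
\begin{equation}
 \Phi(X):=\sum_\sigma\hom(\Sigma^\sigma,D(X))
 =2^{|\Sigma|}\sum_{h:\Sigma\to E(X)}\ \prod_{i=1}^N|h(x_i)\cap h(y_i)|.
 \label{eq:twistsum}
\end{equation}
Substitute \(|e\cap f|=2\cdot\one[e=f]+\one[e\sim_{L(X)}f]\) and expand the
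product.  Each term is identically zero or a fixed multiple of
\(\hom(F',L(X))\), where \(F'\) is obtained from the Gaifman graph of \(\Sigma\)
by contracting edges.  Such an \(F'\) has treewidth less than \(k\), so
ILG-\(k\)-WL determines \(\Phi\).

Collecting isomorphic loopless realizations in \eqref{eq:twistsum} also gives
\[
 \Phi(X)=\sum_{F\in\mathcal R}a_F\hom(F,X),
\]
where \(\mathcal R\) is a finite set of pairwise non-isomorphic graphs containing
\(F_\Sigma\), and every \(a_F\) is positive.

\paragraph{Separating the terms.}
Put \(b_F=a_F(\hom(F,G)-\hom(F,H))\).  By (c) and \eqref{eq:product},
\begin{equation}
 \sum_{F\in\mathcal R}b_F\hom(F,K)=\Phi(G\times K)-\Phi(H\times K)=0
 \label{eq:vanish}
\end{equation}
for every connected nonbipartite \(K\).  For an arbitrary graph \(Y\) and
\(t\geq3\), this applies to the join \(K=Y\vee K_t\).  Writing \(\chi\) for the
chromatic polynomial, we have
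\[
 \hom(F,Y\vee K_t)=\sum_{S\subseteq V(F)}\hom(F[S],Y)\,\chi_{F-S}(t).
\]
The right side is a polynomial in \(t\) with constant term \(\hom(F,Y)\).  Thus
the left side of \eqref{eq:vanish} is a polynomial in \(t\) with infinitely many
zeros, and its constant term gives \(\sum_Fb_F\hom(F,Y)=0\) for every \(Y\).  The
functions \(\hom(F,\cdot)\) of pairwise non-isomorphic graphs are linearly
independent \citep[Chapter~5]{lovasz2012}.  Hence every \(b_F\) is zero, and in
particular \(\hom(F_\Sigma,G)=\hom(F_\Sigma,H)\).\qed

\section{Ladder Counts and Explicit Witnesses}
\label{app:ladders}

This appendix proves Theorem~\ref{thm:ladders}.

\subsection{The two counts and their sum}

For part (i), either ladder is the realization of a structure with one element
per edge, in which each rail is related to the two rungs that it meets.  The
Gaifman graph is a subdivision of a cycle with doubled edges, so it has treewidth
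two.  Both ladders therefore lie in \(\mathcal D_3\), and
Theorem~\ref{thm:closure} applies.

For part (ii), let \(Z_{ef}\) be the number of bijections \(e\to f\) that send
each end of \(e\) to one of its neighbors.  Then \(\operatorname{tr}Z^q\) counts
closed sequences of \(q\) edges with such a bijection at each step.  Ordering the
ends of the first edge turns a sequence into a homomorphism from \(\CL_q\) if the
composite bijection is the identity, and from \(\ML_q\) otherwise.  Every
homomorphism arises once, so
\begin{equation}
 \hom(\CL_q,G)+\hom(\ML_q,G)=2\operatorname{tr}Z^q.
 \label{eq:trace}
\end{equation}

Let \(I,J\) be the identity and all-ones matrices on \(E(G)\), and let \(A\) be
the adjacency matrix of \(L(G)\).  Let \(T\) be the \(0\)-\(1\) matrix of pairs of
distinct edges in a common triangle.  We have \(Z_{ef}=1\) if \(e,f\) are equal or
adjacent.  For disjoint \(e,f\), the entry \(Z_{ef}\) counts the disjoint pairs
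among the \((A^2)_{ef}\) edges joining them.  The number of intersecting pairs
among these edges is \(\frac12(AT+TA)_{ef}\).  With \(\circ\) denoting the
entrywise product,
\[
 Z=I+A+\tfrac12(J-I-A)\circ\bigl(A^2\circ(A^2-J)-AT-TA\bigr).
\]

Let \(G,H\) be non-isomorphic Whitney-general graphs with \(L(G)\equiv_3L(H)\).
We use two results of \citep[Appendices~A.1--A.2]{yang2026ilg}.  First, matching
stable pair colors gives a trace-preserving isomorphism between the coherent
algebras of the two line graphs.  It respects \(I,J,A\) and both products.
Second, the stable color of an adjacent pair of edges determines, in the same way
in both roots, whether they lie in a triangle.  This is the lemma on central
degree and wedge type; the roots excluded from that lemma are shown there to
satisfy \(G\cong H\).  Thus \(T\), and hence \(Z\), belongs to the algebra and is
mapped to its counterpart.  The traces in \eqref{eq:trace} agree.

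\subsection{The witnesses and their line graphs}

Let \(q\geq9\) and \(\varepsilon\in\{\pm1\}^{\Z_q}\).  The graph
\(M(\varepsilon)\) has vertex set \(\Z_q\times\Z_3\times\Z_3\), and we call the
first coordinate the \emph{layer}.  Its edges are
\[
 (i,a,b)\sim(i+1,b,b'),\qquad
 (i,a,b)\sim(i,a+\eta,b+\varepsilon_i\eta)\qquad(b'\in\Z_3,\ \eta=\pm1).
\]
It is connected and \(8\)-regular.  Let \(M^+\) have all signs positive, let
\(M_r\) have its only negative sign at \(r\), and put \(M^-=M_0\).  Given affine
maps \(\pi_i(a)=\sigma_ia+\tau_i\) of \(\Z_3\) with \(\sigma_i=\pm1\), the map
\begin{equation}
 (i,a,b)\mapsto(i,\pi_i(a),\pi_{i+1}(b))
 \label{eq:gauge}
\end{equation}
is a layer-preserving isomorphism \(M(\varepsilon)\to M(\varepsilon')\), where
\(\varepsilon_i'=\sigma_i\sigma_{i+1}\varepsilon_i\).  In particular, every
\(M_r\) has a layer-preserving isomorphism to \(M^-\).

\begin{lemma}
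\(L(M^+)\equiv_4L(M^-)\).
\end{lemma}

\begin{proof}
Duplicator maintains a layer \(r\) met by no pebbled edge, and a layer-preserving
isomorphism \(\varphi:M_r\to M^-\) that sends every pebbled edge to its partner.
The \emph{type} of an edge is the set of layers that it meets.  Suppose that at
most three pebbles remain, and fix a type for the next edge.  Together they meet
at most eight layers, so some layer \(r'\) is free.  We construct a
layer-preserving isomorphism \(\psi:M_{r'}\to M_r\) that preserves each remaining
pebbled edge.

If \(r'=r\), take the identity.  Otherwise split \(\Z_q\) into the cyclic
intervals \(\{r+1,\ldots,r'\}\) and \(\{r'+1,\ldots,r\}\).  For an edge that
avoids layers \(r\) and \(r'\), the maps \(\pi_i\) acting on it in
\eqref{eq:gauge} all have their indices in one interval.  One of the two
intervals therefore acts on at most one of the three pebbled edges.  Take
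\(\sigma_i=-1\) on this interval, and let \(\pi_i\) be the identity elsewhere.
This changes exactly the signs at \(r\) and \(r'\).

If a pebbled edge is affected, choose the constants \(\tau_i\) as follows.  If it
joins two layers, let the three reflections acting on it fix its coordinates
\(a,b,b'\).  If it lies in one layer, let each of the two reflections exchange the
corresponding coordinates of its ends.  In both cases the edge is mapped onto
itself.

The edges of the fixed type are the same in \(M^+\) and \(M_{r'}\).  Duplicator
maps them by \(\varphi\psi\).  Doing this for each type gives a bijection that
maintains the invariant.
\end{proof}

\subsection{The counts differ}

Let \(F\) be either ladder.  Group the homomorphisms from \(F\) to \(M^+\) or
\(M^-\) by their layer map \(\lambda:V(F)\to\Z_q\).  Along each edge, \(\lambda\)
has an increment in \(\{-1,0,1\}\).  Since \(q>4\), the increments around each
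square sum to zero in \(\Z\).  Thus \(\lambda\) lifts to an integer-valued function
on the ladder before its ends are identified.  The first and last rungs are the
same edge of \(F\), so their lifts differ by a translation \(w\in q\Z\).  The
\(2q\) rail increments sum to \(2w\), which gives \(w\in\{0,\pm q\}\).

If \(w=0\), the lift is defined on \(F\) itself.  The diameter of \(F\) is at most
\(\lfloor q/2\rfloor+1<q-1\), so \(\lambda\) misses some layer \(r\).  The graphs
\(M^+\) and \(M_r\cong M^-\) agree outside that layer.  Such a \(\lambda\)
therefore contributes equally to both counts, and also to both injective counts.

If \(w=\pm q\), all rail increments equal \(w/q\), so all rungs have the same
increment.  If this increment is nonzero, no edge is mapped inside a layer, and
the homomorphisms over \(\lambda\) do not depend on \(\varepsilon\).

There remain the \(2q\) maps with \(\lambda(u_j)=\lambda(v_j)=i_0\pm j\).  They
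differ by automorphisms of \(F\), so consider \(\lambda(u_j)=j\).  A homomorphism
over \(\lambda\) has the form
\[
 u_j\mapsto(j,a_j,a_{j+1}),\qquad
 v_j\mapsto(j,a_j+\eta_j,a_{j+1}+\eta_{j+1})\qquad(0\leq j<q),
\]
with \(\eta_0=\pm1\) and \(\eta_{j+1}=\varepsilon_j\eta_j\).  The closing
condition is \((a_q,\eta_q)=(a_0,\eta_0)\) for \(\CL_q\), and
\((a_q,\eta_q)=(a_0+\eta_0,-\eta_0)\) for \(\ML_q\).  The values
\(a_0,\ldots,a_{q-1}\) and \(\eta_0\) are free.  Hence \(\CL_q\) has
\(2\cdot3^q\) such homomorphisms to \(M^+\) and none to \(M^-\), and the reverse
holds for \(\ML_q\).  All of them are injective.  Summing over the \(2q\) layer
maps gives the difference \(4q\cdot3^q\) and proves part (iii).\qed

\section*{GenAI Usage Statement}

This paper, including its proofs, was written by a generative AI model.  The
proofs have not been machine-checked, and no claim rests on computation.

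\end{document}
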